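\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\poly}{\mathrm{poly}}

\title{Minimum Control Updating and Its Trade-off with Communication in Event-Triggered Consensus of Unstable Single-Input Agents under Small Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how rarely the controllers of a multi-agent system can be updated, over all causal protocols. We consider $N$ identical, stabilizable, exponentially unstable single-input linear agents. They must keep a fixed consensus tolerance, with bounded piecewise constant inputs, against all disturbances of size $\delta$. Let $\alpha_1\ge\alpha_2\ge\cdots>0$ be the real parts of the unstable eigenvalues, and let $\delta\to0$. If updates occur on a fixed clock and the graph has a directed spanning tree, the least worst-case total update rate is asymptotic to $(N-1)(\alpha_1+\alpha_2+\alpha_3+\cdots)/\ln(1/\delta)$. If updates may occur at arbitrary instants, only every second exponent has to be paid for: the sum $\alpha_1+\alpha_3+\alpha_5+\cdots$ suffices. This constant is optimal when no unstable eigenvalue is real. When all of them are real, it is optimal in leader-follower networks, and optimal up to a factor $1-O(1/N)$ in leaderless ones. For clocked updates, and for freely timed updates when no unstable eigenvalue is real, we also determine on every directed graph the entire asymptotic region of achievable update rates and average data rates.
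\end{abstract}

\section{Introduction}\label{s1}
A digital consensus protocol spends two resources. It sends messages, which use bandwidth, and it changes control inputs, which wears actuators. Event-triggered control is meant to save both. Cheng, Lv, Li and Duan \cite{CLLD} treated them as separate demands and posed the problem of fully distributed consensus with discrete communication and control. Their adaptive protocols need only finitely many messages and updates on each bounded time interval.

This does not say how many updates are really needed. Nor does it say how many can be saved by letting the state decide when to update, or by communicating more. This paper studies these three questions for unstable single-input agents under small disturbances.

\subsection{Literature Review}
Event-triggered consensus is surveyed in \cite{NGC}. Adaptive protocols that need no global information were given in \cite{CL,LSTK,CLLD}. Positive minimum inter-event times were obtained for integrators in \cite{DF,BN}, and a recent design with a guaranteed quadratic cost is \cite{NO}. These works analyze particular rules. They do not bound the update rate of all protocols from below.

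Event-triggered and periodic sampling were compared for a noisy integrator in \cite{AB} and for networks of integrators in \cite{MALA}. For a single discrete-time plant, Antunes and Hespanha \cite{AH} showed that event triggering cannot both improve the $\ell_2$ gain of optimal periodic control and transmit less often. The aim of changing a control as seldom as possible goes back to minimum attention control \cite{Br,DTH}.

For communication, the basic limit is known. The data-rate theorem \cite{TM,NE} says that a rate equal to the sum $H$ of the unstable exponents is needed to track or stabilize a linear plant. Data rates for consensus were studied in \cite{YX}. The information carried by silence and by the timing of messages was quantified in \cite{PHL,KTCF}. For a single-input plant sampled with period $T$, the factor $e^{HT}$ governs how coarsely the input may be quantized \cite{EM}. These results count symbols or transmissions. A control update sets a real number at a real instant, and we know of no earlier sharp bound on the number of such updates for unstable agents of arbitrary order.

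\subsection{Main Contribution}
The agents must stay within a fixed distance of one another under all disturbances bounded by $\delta$. Put $L=\ln(1/\delta)$ and
\begin{equation}\label{H}
H=H_1=\alpha_1+\alpha_2+\alpha_3+\cdots,\qquad H_2=\alpha_1+\alpha_3+\alpha_5+\cdots,
\end{equation}
where $\alpha_1\ge\alpha_2\ge\cdots$ are the positive real parts of the eigenvalues of an agent. All results concern single-input agents, worst-case long-run rates, and the leading order as $\delta\to0$. In the first two items the graph has a directed spanning tree.
\begin{enumerate}
\item If updates are confined to a fixed clock, the least total update rate is $(N-1)H/L$. Periodic updating attains it, so no triggering rule on that clock does better, even with unlimited communication.
\item If update instants are free, $(N-1)H_2/L$ is attainable. It is the minimum if no unstable eigenvalue is real, and then event timing saves exactly half of the updates. If all unstable eigenvalues are real, it is the minimum for leader-follower networks, and leaderless networks can save at most a further fraction $O(1/N)$. For any spectrum, the saving over a clock never exceeds one half. Theorem \ref{thm5} collects these statements.
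\item For clocked updates we find the complete trade-off on every directed graph. Update rates $\nu_i/L$ and edge data rates $R_e$ are achievable if and only if the deficits $(H-\nu_i)^+$ sum to at most $H$, and the total deficit of each proper subset of agents is at most the data rate leaving it. With free timing and no real unstable eigenvalue, the same holds with $2\nu_i$ in place of $\nu_i$ (Theorem \ref{thm3}).
\end{enumerate}
In leader-follower networks, the rates in the first two items are attained by a protocol that uses no information about the graph.

Several tools are borrowed. The leader's encoder is that of the data-rate theorem, and the routing uses Edmonds' theorem \cite{Ed}. That a jump has two degrees of freedom, its size and its instant, is familiar from sampling theory \cite{VMB}. The lower bound for real eigenvalues uses zero counting for Chebyshev systems \cite{KS} and a counting theorem from o-minimal geometry \cite{Wi,ADHMS}.

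\subsection{Organization of the Paper}
Section \ref{s2} states the problem, and Section \ref{s3} constructs the protocols. Section \ref{s4} proves a general lower bound and derives the trade-off. Section \ref{s5} proves a stronger bound for real eigenvalues and deduces the minimum update rates. Sections \ref{s6} and \ref{s7} contain examples and conclusions. Technical lemmas are in the appendices.

\subsection{Notation}
Norms are Euclidean, $a^+=\max\{a,0\}$, and information is measured in nats. We write $\poly(T)$ for a quantity bounded by $C(1+T)^C$. The constants $c,C>0$, and those implied by $O(\cdot)$, may change from line to line and never depend on $\delta$. Unless stated otherwise, $o(1)$ refers to $\delta\to0$.

\section{Problem Formulation}\label{s2}
Consider $N\ge2$ agents
\begin{equation}\label{model}
\dot x_i=Ax_i+bu_i+w_i,\qquad x_i(0)=0,\qquad i\in\mathcal V=\{1,\dots,N\},
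\end{equation}
where $x_i\in\mathbf R^n$ and $u_i\in\mathbf R$. The disturbances $w_i$ are arbitrary measurable functions with $\|w_i(t)\|\le\delta$, and $\delta$ is known. Each input is right-continuous and piecewise constant, with $u_i(0^-)=0$ and finitely many jumps on bounded intervals. A jump is called an \emph{update}.

We compare two classes of protocols, indexed by $d$. In class $d=1$ (\emph{clocked}), updates occur only at multiples of a fixed $h>0$. This includes periodic event-triggered control. In class $d=2$ (\emph{freely timed}), they may occur at any instant, as in \cite{CLLD}.

\begin{assum}\label{as1}
The pair $(A,b)$ is stabilizable, and $A$ has $n_u\ge1$ eigenvalues with positive real part, counted with multiplicity. The map $\lambda\mapsto e^{\lambda h}$ is injective on the set consisting of $0$ and the eigenvalues of $A$ in the closed right half-plane.
\end{assum}
This assumption is in force throughout. Its second part excludes only countably many $h$ and places no restriction on class 2. We call the $n_u$ eigenvalues \emph{unstable}, denote their real parts by $\alpha_1\ge\dots\ge\alpha_{n_u}$, put $\alpha_l=0$ for $l>n_u$, and define $H,H_1,H_2$ by \eqref{H}. Then $H/2\le H_2\le(H+\alpha_1)/2$. If no unstable eigenvalue is real, then $H_2=H/2$.

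The agents share the time, measure their own states, and send messages without delay along the edges of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. The \emph{record} of an edge lists the instants and contents of its messages. A protocol is a deterministic rule, possibly nonlinear and with unlimited memory, that assigns one execution to each disturbance and has the following properties.
\begin{itemize}
\item \emph{Causality.} Disturbances that agree on $[0,t)$ give executions that agree on $[0,t)$.
\item \emph{Locality.} For $S\subset\mathcal V$, the inputs up to time $t$ of the agents outside $S$ are determined by their own disturbances and by the records up to time $t$ of the edges leaving $S$.
\end{itemize}

Fix $\epsilon,\bar u>0$. A protocol is \emph{admissible} if, for all disturbances,
\begin{equation}\label{spec}
\|x_i(t)-x_j(t)\|\le\epsilon,\qquad |u_i(t)|\le\bar u,\qquad i,j\in\mathcal V,\ t\ge0 .
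\end{equation}
Let $n_i(t)$ be the supremum, over all disturbances, of the number of updates of agent $i$ in $[0,t]$. Let $m_e(t)$ be the number of possible records of edge $e$ on $[0,t]$. The update rates and data rates are
\[
f_i=\limsup_{t\to\infty}\frac{n_i(t)}t,\qquad \rho_e=\limsup_{t\to\infty}\frac{\ln m_e(t)}t .
\]
Thus $\rho_e$ includes any information carried by the timing of messages.

A budget $(\nu,R)$, with $\nu_i\in[0,\infty)$ and $R_e\in[0,\infty]$, is \emph{achievable} in class $d$ if for all small $\delta$ there is an admissible protocol of that class with
\[
Lf_i\le\nu_i+o(1),\qquad \rho_e\le R_e+o(1),\qquad L=\ln(1/\delta).
\]
Our lower bounds need this only along some sequence $\delta\to0$. We write $R(S)$ for the sum of $R_e$ over the edges from $S$ to $\mathcal V\setminus S$.

\begin{remark}
The network starts in consensus because a start-up with finitely many updates and bits does not change long-run rates. Lower bounds for this initial state apply to any protocol that must also handle other ones. The coupling need not be diffusive, and each agent is even allowed to stabilize itself.
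\end{remark}

\section{Consensus with Few Control Updates}\label{s3}
All inputs constructed in this section are $o(1)$, uniformly in time. The stable components of the states are therefore $o(1)$ as well. We discard them, and assume in this section and in Appendix A that $(A,b)$ is controllable and that $A$ has no eigenvalue with negative real part.

\subsection{The Local Update Rule}
Let $\dot e=Ae+bu+w$ be a tracking error that the agent can measure, and put
\[
z=\begin{bmatrix}e\\u\end{bmatrix}\in\mathbf R^m,\qquad
\bar A=\begin{bmatrix}A&b\\0&0\end{bmatrix},\qquad
\bar b=\begin{bmatrix}0\\1\end{bmatrix},\qquad
\bar w=\begin{bmatrix}w\\0\end{bmatrix}.
\]
Between updates $\dot z=\bar Az+\bar w$, and an update of size $v$ adds $v\bar b$ to $z$. The pair $(\bar A,\bar b)$ is controllable, and $\|e^{-\bar As}\|\le\poly(s)$ for $s\ge0$.

From the set $\mathbb T_d$ of Lemma \ref{lemA1} choose a period
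\[
T=(L-L^{2/3})/H_d+O(1),
\]
and put $a=e^{-\sqrt T}$ and $r=\lceil m/d\rceil$. The $k$-th update, $k\ge1$, has size $v_k$ and instant $s_k$. These depend on a parameter $\theta_k\in\mathbf R^d$ as follows:
\begin{equation}\label{param}
\begin{array}{llll}
d=1:&\theta_k=\beta_k,&v_k=a\beta_k,&s_k=kT;\\[2pt]
d=2:&\theta_k=(\beta_k,\sigma_k),&v_k=a\big((-1)^k+\beta_k\big),&s_k=kT+\sigma_k .
\end{array}
\end{equation}
For $d=2$ the nominal input is a small square wave, so that shifting an update has a first-order effect. Let $z^*=0$ if $d=1$, and $z^*=a(I+e^{\bar AT})^{-1}\bar b$ if $d=2$. When all parameters vanish, induction gives
\begin{equation}\label{nominal}
z^*+\sum_{l=1}^Kv_le^{-\bar As_l}\bar b=(-1)^Ke^{-\bar AKT}z^*,\qquad K\ge0 .
\end{equation}

All parameters are initially zero. Put $t_0=0$ and $t_k=kT-1$ for $k\ge1$. At time $t_k$ the agent computes, from its past values of $z$,
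\[
\omega_k=\int_{t_{k-1}}^{t_k}e^{\bar A((k-1)T-s)}\bar w(s)\,ds,
\]
with $z(0)-z^*$ added when $k=1$. It then revises the next $r$ parameters so that
\begin{equation}\label{Psi}
\Psi_k(\theta_k,\dots,\theta_{k+r-1})=\sum_{l=k}^{k+r-1}v_le^{\bar A((k-1)T-s_l)}\bar b
\end{equation}
changes by $-\omega_k$. It does so by following the differential equation $\theta'=-(D\Psi_k(\theta))^\dagger\omega_k$ from the current plan over a unit interval of an auxiliary variable. Here $\dagger$ denotes the Moore--Penrose inverse.

\begin{lem}\label{lem1}
Fix $C_0>0$. Suppose that $\|z(0)-z^*\|$ and $\sup_t\|w(t)\|$ are at most $\delta e^{C_0\sqrt L}$. For small $\delta$ the rule is well defined, causal and of class $d$. It satisfies $|s_k-kT|<1$ and $\sup_t\|z(t)\|=o(1)$, uniformly in the disturbance. Also $z^*=o(1)$.
\end{lem}
\begin{proof}
By Lemma \ref{lemA2}, as long as all parameter components are at most $a$ in modulus, $D\Psi_k$ is surjective and $\|(D\Psi_k)^\dagger\|\le\poly(T)a^{-1}e^{H_dT}$. We have $\|\omega_k\|\le\poly(T)\delta e^{C_0\sqrt L}$ and $\delta e^{H_dT}=O(e^{-L^{2/3}})$. Hence one revision moves the parameters by at most
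\[
e^{-L^{2/3}+O(\sqrt L)}\le a/(2r).
\]
Each parameter is revised at most $r$ times. All components therefore stay within $a/2$, and every revision can be completed. In particular $t_k<s_k<t_{k+1}$, so only future updates are revised.

Let $t\in[t_k,t_{k+1})$ with $k\ge1$, and put $K=k+r-1$. The revisions made so far cancel $\omega_1,\dots,\omega_k$ exactly. Variation of constants and \eqref{nominal} give, for the current plan,
\[
z(t)=(-1)^Ke^{\bar A(t-KT)}z^*-\sum_{l\le K,\ s_l>t}v_le^{\bar A(t-s_l)}\bar b+\int_{t_k}^te^{\bar A(t-s)}\bar w(s)\,ds .
\]
For $d=2$ the first term is $\pm ae^{\bar A(t-(K+1)T)}(I+e^{-\bar AT})^{-1}\bar b$, and $t\le(K+1)T$. By Lemma \ref{lemA1} its norm is at most $a\,\poly(T)$. The sum and $z^*$ obey the same bound. The integral is at most $\poly(T)e^{\alpha_1T}\delta e^{C_0\sqrt L}$, which is $o(1)$ because $\alpha_1\le H_d$. On $[0,t_1)$ the same estimates apply to $e^{\bar At}z^*$, to $e^{\bar At}(z(0)-z^*)$ and to the disturbance term.
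\end{proof}

\subsection{The Network Protocol}
All agents maintain the same reference $\eta$, with $\dot\eta=A\eta+\hat w$ and $\eta(0)=0$. Put $z_i=(x_i-\eta,u_i)$. Time is divided into phases whose lengths are multiples of $h$. A phase is either \emph{silent} or assigned to a directed spanning tree, whose root is the \emph{leader} of that phase.

Each phase begins with a \emph{reset} of length $mh$, during which $\hat w=0$. By Assumption \ref{as1}, the pair $(e^{\bar Ah},\bar b)$ is controllable. With $m$ clocked updates, the leader steers its $z_i$ to $0$ and every other agent steers its $z_i$ to $z^*$. The final error is $O(\delta)$ in the state and zero in the input, whatever the starting point. If $z_i$ starts at $o(1)$, it remains $o(1)$ during the reset.

Measure time from the end of the reset. In a silent phase $\hat w=0$. In a tree phase the leader keeps its input at zero and encodes its state $x$ as follows. Let $\tau=\sqrt L$ and $\hat x_0=\eta(0)$. Fix $C\ge1$ such that the reset error is at most $C\delta$. If $\|x((k-1)\tau)-\hat x_{k-1}\|\le C\delta$, then $x(k\tau)-e^{A\tau}\hat x_{k-1}$ lies in a fixed set. The component of this set in the spectral subspace with real part $\alpha$ has radius at most $\poly(\tau)e^{\alpha\tau}\delta$. The set is thus covered by $\poly(\tau)e^{H\tau}$ balls of radius $\delta$. At time $k\tau$ the leader sends down the tree the index of a ball containing that vector. With $q_k$ the center of the ball, all agents put
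\[
\hat x_k=e^{A\tau}\hat x_{k-1}+q_k,\qquad
\hat w(t)=\tau^{-1}e^{A(t-k\tau)}q_k\quad\text{on }[(k+1)\tau,(k+2)\tau),
\]
and $\hat w=0$ on $[0,2\tau)$. Then $\|x(k\tau)-\hat x_k\|\le\delta$ for $k\ge1$, and $\eta((k+2)\tau)=e^{2A\tau}\hat x_k$. Consequently
\begin{equation}\label{ref}
\|\hat w(t)\|+\|x(t)-\eta(t)\|\le\delta e^{O(\sqrt L)}.
\end{equation}
In both kinds of phase, every agent other than the leader applies the rule of Lemma \ref{lem1} to $e=x_i-\eta$, whose disturbance is $w_i-\hat w$.

\begin{thm}\label{thm1}
Let $d\in\{1,2\}$.
\begin{enumerate}
\item[(a)] Suppose that agent 1 is the root of a directed spanning tree. For small $\delta$ there is an admissible protocol of class $d$ with $u_1\equiv0$, with $Lf_i\le H_d+o(1)$ for $i\ge2$, and with $\rho_e\le H+o(1)$ on every edge. Neither the protocol nor the required smallness of $\delta$ depends on $N$ or $\mathcal G$.
\item[(b)] On any directed graph, $(\nu,R)$ is achievable in class $d$ if the numbers $g_i=H(1-\nu_i/H_d)^+$ satisfy
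\begin{equation}\label{region}
\sum_{i\in\mathcal V}g_i\le H,\qquad \sum_{i\in S}g_i\le R(S)\quad\text{for all }S\subsetneq\mathcal V .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lem1} and \eqref{ref}, every $z_i$ is $o(1)$ throughout a phase. Errors do not accumulate, since each reset leaves an error $O(\delta)$. Hence \eqref{spec} holds for any sequence of phases. In a phase of length $t$, the leader makes at most $m$ updates and every other agent makes at most $t/T+m+1$. Each edge of the tree carries at most $(H+o(1))t$ nats, at fixed instants.

(a) Use one infinite phase led by agent 1. Its reset needs no update. No tree has to be known, since each agent can forward each new packet once to all its out-neighbors. All constants depend only on $A,b,h,\epsilon,\bar u$.

(b) We use Edmonds' theorem \cite{Ed} in its weighted form, which follows from the integer form by scaling and compactness. Let $o$ be a vertex of a directed graph with nonnegative capacities, and suppose that every nonempty vertex set avoiding $o$ is entered by edges of total capacity at least $g$. Then there are directed spanning trees rooted at $o$, with nonnegative weights of sum $g$, whose total weight on each edge is at most its capacity.

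Replace infinite $R_e$ by $H$, and put $g=\sum_ig_i$. Add to $\mathcal G$ a vertex $o$ with an edge of capacity $g_i$ to each $i$. By \eqref{region}, a nonempty $X\subset\mathcal V$ is entered by capacity $\sum_{i\in X}g_i+R(\mathcal V\setminus X)\ge g$, so the theorem applies. The edges leaving $o$ have total capacity $g$. Hence they are saturated, and each tree of positive weight uses exactly one of them. Deleting $o$ leaves spanning trees $\mathcal T$ of $\mathcal G$ with weights $\mu_{\mathcal T}$. The trees rooted at $i$ have total weight $g_i$, and those containing $e$ have total weight at most $R_e$.

Repeat a cycle of length $L^2+O(1)$. Give each tree a phase of length $L^2\mu_{\mathcal T}/H+O(1)$, and make the remaining fraction $1-g/H$ silent. Then
\[
Lf_i\le(1-g_i/H)H_d+o(1)\le\nu_i+o(1),\qquad \rho_e\le R_e+o(1).\qedhere
\]
\end{proof}

\begin{remark}
The protocol in (a) meets the three demands of \cite{CLLD} for the task \eqref{spec}. After the initial reset, the updates of a follower are at least $T-2$ apart. In class 2 each update deviates from a periodic schedule by only $o(1)$. These small state-dependent shifts account for the whole gain from $H$ to $H_2$. The schedule in (b) does use the graph.
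\end{remark}

\section{The Trade-off between Communication and Control Updating}\label{s4}
We now show that an update can absorb at most about $dL$ nats of the uncertainty created by the disturbance. Whatever an agent does not absorb must be communicated.

Let $(A_u,b_u)$ be the unstable part of $(A,b)$, and put $\kappa=e^{-\|A\|}$. For $\omega$ in the unit ball of the unstable subspace, the \emph{kick} $\omega$ at time $q$ is the disturbance $\kappa\delta e^{A(s-q)}\omega$ on $[q,q+1)$. Its norm is at most $\delta$. From time $q+1$ on, it has the effect of adding $\kappa\delta\omega$ to the state at time $q$.

\begin{thm}\label{thm2}
If $(\nu,R)$ is achievable in class $d$, even only along a sequence $\delta\to0$, then \eqref{region} holds with $g_i=(H-d\nu_i)^+$.
\end{thm}
\begin{proof}
\emph{Step 1: disturbances.} Fix an integer $\tau\ge1$ and put $c_0=3/\kappa+2\sum_{l\ge0}\|e^{-A_ul}\|$. Let $\mathcal D$ be a maximal subset of the unit ball of the unstable subspace whose images under $e^{A_u\tau}$ are at mutual distances at least $c_0$. Comparing volumes gives $|\mathcal D|\ge c_0^{-n_u}e^{H\tau}$. Each agent in a set $W$ receives arbitrary kicks from $\mathcal D$ at the times $0,\tau,\dots,(K-1)\tau$. There are no other disturbances. We observe the network until $t'=K\tau+t''$, a multiple of $h$, where $t''$ is large depending on $\delta$ and is bounded as $K\to\infty$.

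\emph{Step 2: labels of inputs.} Fix a small $\gamma>0$ and put $P=\lceil1/(\gamma\delta)\rceil$. Divide $[0,t')$ into $Q=t'/h$ slots $[lh,(l+1)h)$. The label of an input lists:
\begin{itemize}
\item the number of updates in each slot;
\item the integer part of $u/(\gamma\delta)$ after each update;
\item if $d=2$, for each slot with $k\ge1$ updates, which of $kP$ equal subintervals contains each update.
\end{itemize}
In each slot, two inputs with the same label differ by at most $\gamma\delta$ outside a set of length at most $h\gamma\delta$. The integral of their absolute difference over a slot is thus at most $h\gamma\delta(1+2\bar u)$. For a slot with $k$ updates, the third item has at most $\binom{kP+k}k\le(e(P+1))^k$ values. Hence inputs with at most $M$ updates have at most
\[
\binom{Q+M}{M}(C_\gamma/\delta)^{dM}
\]
labels. As $t'\to\infty$, the exponential growth rate of the number of labels of agent $i$ is at most
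\begin{equation}\label{labels}
f_i\ln\!\Big(e+\frac e{hf_i}\Big)+df_i(L+\ln C_\gamma)\le d\nu_i+o(1),
\end{equation}
because $f_i=O(1/L)$. The first term is read as zero if $f_i=0$.

\emph{Step 3: the labels determine the kicks.} Let $j\notin W$. Suppose that two different choices of kicks give the same labels to all inputs in $W\cup\{j\}$. Let $k\tau$ be the first time at which a kick differs, say that of agent $i$. Write $\Delta$ for the difference between the two executions, and let $y$ be the unstable component of $\Delta(x_i-x_j)$. Causality gives $y(k\tau)=0$. With $t_*=(k+1)\tau$ and $\omega_l$ the kick of agent $i$ at time $l\tau$,
\[
e^{A_u(t_*-t')}y(t')=\kappa\delta\sum_{l=k}^{K-1}e^{A_u(t_*-l\tau)}\Delta\omega_l+\int_{k\tau}^{t'}e^{A_u(t_*-s)}b_u\,\Delta(u_i-u_j)\,ds .
\]
By the choice of $c_0$, the first term on the right has norm at least $3\delta$. By Step 2 and the exponential decay of $e^{-A_us}$, the integral has norm at most $\delta$ if $\gamma$ is small enough, depending on $\tau$ but not on $\delta$. By \eqref{spec} $y$ is bounded, so the left side has norm at most $\delta$ if $t''$ is large enough. This is a contradiction.

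\emph{Step 4: counting.} There are $|\mathcal D|^{K|W|}$ choices of kicks. Take logarithms, divide by $t'$, and let $K\to\infty$, then $\delta\to0$, then $\tau\to\infty$. Step 3 and \eqref{labels} give
\[
|W|H\le d\nu_j+\sum_{i\in W}d\nu_i .
\]
Taking $W\cup\{j\}=\{i:d\nu_i<H\}$, if this set is nonempty, yields $\sum_ig_i\le H$.

Now let $W\subset S\subsetneq\mathcal V$ and $j\notin S$. The agents outside $S$ are undisturbed, so by locality the records of the edges leaving $S$ determine $u_j$. Counting these records in place of the labels of $u_j$ gives $|W|H\le R(S)+\sum_{i\in W}d\nu_i$. Taking $W=\{i\in S:d\nu_i<H\}$ completes the proof.
\end{proof}

When $dH_d=H$, the numbers $g_i$ in Theorems \ref{thm1} and \ref{thm2} coincide. This proves the following result.

\begin{thm}\label{thm3}
Let $\mathcal G$ be any directed graph. Suppose that $d=1$, or that $d=2$ and $H_2=H/2$, as is the case when no unstable eigenvalue is real. Then $(\nu,R)$ is achievable in class $d$ if and only if
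\[
\sum_{i\in\mathcal V}(H-d\nu_i)^+\le H
\qquad\text{and}\qquad
\sum_{i\in S}(H-d\nu_i)^+\le R(S)\quad\text{for all }S\subsetneq\mathcal V .
\]
\end{thm}

\begin{remark}
With $R=0$ every agent needs $\nu_i\ge H/d$. With $\nu_1=0$, every cut separating agent 1 from another agent needs rate $H$, as in the data-rate theorem. Between these extremes, adding the inequalities for $S=\mathcal V\setminus\{j\}$ gives
\[
\sum_eR_e\ge(N-1)\sum_i(H-d\nu_i)^+ ,
\]
and the tree schedule of Theorem \ref{thm1} uses exactly this total. To leading order, saving one update therefore costs $d(N-1)\log_2(1/\delta)$ bits. No amount of communication saves more than the updates of one agent.
\end{remark}

\section{The Minimum Rate of Control Updating}\label{s5}
\subsection{The Case of Real Unstable Eigenvalues}
Counting degrees of freedom gives the constant $H/2$ for freely timed updates, and this can be smaller than $H_2$. The count ignores that the size and the instant of an update act at the same moment. For real eigenvalues this restriction raises the constant to $H_2$.

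Let $\ell=2p-1$ be the largest odd integer not exceeding $n_u$, so that $H_2=\sum_{j=1}^p\alpha_{2j-1}$.

\begin{thm}\label{thm4}
Suppose that all unstable eigenvalues are real, with any multiplicities. If $(\nu,R)$ is achievable in class 2, even only along a sequence $\delta\to0$, then
\[
\nu_i+\nu_j\ge H_2\quad\text{for all }i\ne j,\qquad\qquad \sum_{i\in\mathcal V}\nu_i\ge(N-\ell)H_2 .
\]
\end{thm}

The proof needs some preparation. Project \eqref{model} onto its unstable part. If $n_u$ is even, also take the quotient by an eigenvector for $\alpha_{n_u}$. In this subsection and in Appendix B, $(A,b)$ and $x_i$ denote the projected objects. The pair is controllable, with eigenvalues $\alpha_1\ge\dots\ge\alpha_\ell>0$. Put
\[
\xi=\prod_{l=2}^\ell(\alpha_lI-A)\,b,\qquad \mathcal M(v)=\int_0^\infty e^{-As}b\,v(s)\,ds .
\]

Let $\Theta=\lceil3L/\alpha_\ell\rceil$. A \emph{cell} is an integer vector $\mathbf c=(c_1,\dots,c_p)$ with $0=c_0\le c_1\le\dots\le c_p\le\Theta$. It is \emph{late} if
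\[
G(\mathbf c):=\sum_{j=1}^p\alpha_{2j-1}(c_j-c_{j-1})>L+\sqrt L .
\]
Let $\mathcal U_{\mathbf c}$ consist of the measurable functions $v$ on $[0,\infty)$ with $|v|\le4\bar u$ that have the following property. For some $s_1\le\dots\le s_p$ with $\lfloor s_j\rfloor=c_j$, the function $v$ vanishes on $[0,s_1)$ and is constant on $[s_j,s_{j+1})$ for each $j<p$. Put $\mathcal K_{\mathbf c}=\mathcal M(\mathcal U_{\mathbf c})$.

Let $v$ be a piecewise constant signal with $|v|\le2\bar u$, and let $q\ge0$ be an integer. Let $q+s_1<q+s_2<\cdots$ be the jumps of $v$ in $[q,\infty)$, with $s_j=\infty$ if there is no $j$-th jump. The cell of $v$ at $q$ is given by $c_j=\lfloor\min\{s_j,\Theta\}\rfloor$. Then $v(q+\cdot)-v(q^-)\in\mathcal U_{\mathbf c}$. We say that $v$ is \emph{late at $q$} if this cell is late.

We use the following known fact. The real field with exponentiation is o-minimal \cite{Wi}, and the bound holds in every o-minimal structure \cite{ADHMS}.

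\begin{lem}[\cite{Wi,ADHMS}]\label{lem2}
Let a family of subsets of $\mathbf R^\ell$ be defined by one first-order formula in $(\mathbf R,+,\cdot,<,\exp)$, as its real parameters vary. There is a constant $C$ such that, for any $k\ge1$ members of the family, the points of $\mathbf R^\ell$ have at most $Ck^\ell$ different patterns of membership in these sets.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm4}]
Put $P=\lceil L\rceil^{p(\ell+1)+1}$. At each integer time $q\in[0,t)$, give each agent $i$ a kick whose effect in the projected model is $\omega_{iq}\xi$. The scalars $\omega_{iq}$ are independent and uniform on $\Omega=\{c\delta k/P:k=1,\dots,P\}$. The constant $c$ is small enough for such kicks to exist. By Lemma \ref{lemB1}, for small $\delta$ and every late cell $\mathbf c$,
\begin{equation}\label{disjoint}
\text{the sets }\mathcal K_{\mathbf c}+\omega\xi,\ \omega\in\Omega,\text{ are pairwise disjoint},
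\end{equation}
because $\poly(L)e^{-L-\sqrt L}<c\delta/P$.

Fix $q$. The limit $\chi=\lim_{s\to\infty}e^{-As}x_i(q+s)$ exists, and by \eqref{spec} it is the same for all $i$. Variation of constants gives
\begin{equation}\label{chi}
\chi=y_i+\mathcal M\big(u_i(q+\cdot)-u_i(q^-)\big)+\omega_{iq}\xi,\qquad i\in\mathcal V .
\end{equation}
Here $y_i$ collects the contributions of $x_i(q)$, of $u_i(q^-)$ and of the kicks after time $q$. By causality, $y_i$ does not depend on any kick at time $q$.

\emph{Two agents.} Condition on all kicks except $\omega_{iq}$. If $u_i-u_j$ has cell $\mathbf c$ at $q$, then by \eqref{chi} the fixed vector $y_j+\omega_{jq}\xi-y_i$ lies in $\mathcal K_{\mathbf c}+\omega_{iq}\xi$. By \eqref{disjoint}, each late cell occurs for at most one value of $\omega_{iq}$. So $u_i-u_j$ is late at $q$ with probability at most $(\Theta+1)^p/P=o(1)$, uniformly in $q$ and $t$. Taking expectations in Lemma \ref{lemB2} gives
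\[
(1-o(1))H_2t\le\big(n_i(t)+n_j(t)+p\big)(L+\sqrt L+\alpha_1).
\]
Divide by $t$, let $t\to\infty$, and then let $\delta\to0$. This gives $\nu_i+\nu_j\ge H_2$.

\emph{All agents.} We may assume $N>\ell$. Let $J$ be a set of $\ell+1$ agents, and condition on all kicks except $(\omega_{iq})_{i\in J}$. Fix late cells $\mathbf c^i$, $i\in J$, and consider the $(\ell+1)P$ sets
\[
y_i+\mathcal K_{\mathbf c^i}+\omega\xi,\qquad i\in J,\ \omega\in\Omega .
\]
Suppose that $u_i$ has cell $\mathbf c^i$ at $q$ for every $i\in J$. By \eqref{disjoint} and \eqref{chi}, the pattern of membership of $\chi$ in these sets determines $(\omega_{iq})_{i\in J}$. By Lemmas \ref{lem2} and \ref{lemB3} there are $O(P^\ell)$ patterns, whereas there are $P^{\ell+1}$ equally likely tuples. Summing over the cells, the probability that all inputs in $J$ are late at $q$ is
\[
O\big((\Theta+1)^{p(\ell+1)}/P\big)=o(1).
\]
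A union bound over $J$ shows that, with probability $1-o(1)$, at least $N-\ell$ inputs are not late at $q$. Add the inequalities of Lemma \ref{lemB2} for $u_1,\dots,u_N$ and take expectations:
\[
(1-o(1))(N-\ell)H_2t\le\sum_i\big(n_i(t)+p\big)(L+\sqrt L+\alpha_1).
\]
The same passage to the limit proves the second assertion.
\end{proof}

\subsection{The Optimal Update Rates}
Let agent 1 be the root of a directed spanning tree of $\mathcal G$. Let $F_d(\delta)$ be the infimum of $\sum_if_i$ over all admissible protocols of class $d$, with no limit on communication. Let $F_d^{\rm lf}(\delta)\ge F_d(\delta)$ be the same infimum in the leader-follower case $u_1\equiv0$.

\begin{thm}\label{thm5}
Under Assumption \ref{as1}, the following hold as $\delta\to0$.
\begin{enumerate}
\item[(a)] $LF_1$ and $LF_1^{\rm lf}$ tend to $(N-1)H$.
\item[(b)] $(N-1)H/2-o(1)\le LF_2\le LF_2^{\rm lf}\le(N-1)H_2+o(1)$. In particular, if no unstable eigenvalue is real, both quantities tend to $(N-1)H_2=(N-1)H/2$.
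\item[(c)] If all unstable eigenvalues are real, then $LF_2^{\rm lf}\to(N-1)H_2$ and $LF_2\ge(N-\ell)H_2-o(1)$. If also $n_u\le2$ or $N=2$, then $LF_2\to(N-1)H_2$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds are Theorem \ref{thm1}(a). For a lower bound, take nearly optimal protocols along a sequence $\delta\to0$ that realizes the lower limit. Pass to a subsequence on which every $Lf_i$ converges, to $\nu_i$ say, and put all $R_e=\infty$. Theorem \ref{thm2} gives $\sum_i\nu_i\ge(N-1)H/d$, which proves (a) and (b). Part (c) follows from Theorem \ref{thm4}. In the leader-follower case $\nu_1=0$, so $\nu_i\ge H_2$ for every follower. If $n_u\le2$, then $\ell=1$.
\end{proof}

\begin{remark}
The lower bounds of Theorem \ref{thm5} use causality but not locality. They therefore also hold for protocols that monitor relative states continuously, and for a central controller that sees every state.
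\end{remark}

\section{Examples and Discussions}\label{s6}
The table gives the limit of $L$ times the least update rate per follower in a leader-follower network.
\begin{center}
\begin{tabular}{lccc}
\hline
Eigenvalues of $A$&Clocked&Freely timed&Saving\\\hline
$0.1,\ \pm\mathrm i$&$0.1$&$0.1$&none\\
$2,\ 1$&$3$&$2$&$1/3$\\
$3,\ 2,\ 1$&$6$&$4$&$1/3$\\
$1\pm2\mathrm i$&$2$&$1$&$1/2$\\\hline
\end{tabular}
\end{center}
The first row is the agent simulated in \cite{CLLD}. For the six-agent network used there, the least total update rate is $(0.5+o(1))/L$ in both classes, with or without a leader. With a single unstable eigenvalue, no triggering rule improves on periodic updating to leading order. With two or more, $H_2<H$, and free timing always improves on every clocked rule. In the second row the slower mode costs nothing at all. In the third row the optimum $4$ exceeds both the largest exponent and the counting bound $H/2$, each of which equals $3$.

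These results describe limits of performance, and the protocols are not meant as practical designs. They use the exact model, exact local measurements and a common clock, and in class 2 they need precise timers. The rates are worst-case rates, so a triggering rule may still save updates on benign disturbances.

\section{Conclusion}\label{s7}
For unstable single-input agents under small disturbances, control updating obeys a law comparable to the data-rate theorem. On a fixed clock the constant is the sum of all unstable exponents, and the trade-off with communication is described exactly by cut inequalities. With free timing the sum of every second exponent suffices. It is optimal when no unstable eigenvalue is real, and for leader-follower networks when all of them are real.

Several cases remain open. For free timing, these are the exact constant when real and nonreal unstable eigenvalues coexist, the exact leaderless constant for three or more real ones, and the full trade-off when $H_2>H/2$. Agents with several inputs are not treated.

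\section*{Appendix A. The lemmas in Section \ref{s3}}
List the eigenvalues of $\bar A$ with multiplicity. If $d=2$ and $m$ is odd, append one more zero, so that the list always has length $dr$. Order it as $\lambda_1,\dots,\lambda_{dr}$, decreasing first in real part and then in imaginary part. Then $\mathrm{Re}\,\lambda_l=\alpha_l$. Let $m_\lambda$ be the multiplicity of $\lambda$ in the list. Let $\psi(s)$ be the column of the functions $s^ke^{-\lambda s}$, $0\le k<m_\lambda$, in the same order. By controllability, $e^{-\bar As}\bar b=E\psi(s)$ for a constant complex matrix $E$ of full row rank. Put
\[
D_1(T)=\det[\psi(jT)]_{j=1}^r,\qquad D_2(T)=\det[\psi(jT),\psi'(jT)]_{j=1}^r,\qquad \Lambda=\sum_l\alpha_l\lceil l/d\rceil .
\]
In both matrices the entry in row $l$ and column $k$ has modulus at most
\begin{equation}\label{entry}
\poly(T)\,e^{-\alpha_l\lceil k/d\rceil T}.
\end{equation}
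By the rearrangement inequality, every matrix obeying \eqref{entry} has determinant of modulus at most $\poly(T)e^{-\Lambda T}$.

\begin{lem}\label{lemA1}
There is an unbounded set $\mathbb T_d\subset(0,\infty)$ with bounded gaps on which $|D_d(T)|\ge ce^{-\Lambda T}$. Moreover $\mathbb T_1\subset h\mathbf Z$, and $\|(I+e^{-\bar AT})^{-1}\|\le\poly(T)$ on $\mathbb T_2$.
\end{lem}
\begin{proof}
\emph{The case $d=1$.} The confluent Vandermonde formula gives, for some integer $k\ge0$,
\[
|D_1(T)|=cT^k\prod_\lambda|e^{-\lambda T}|^{m_\lambda(m_\lambda+1)/2}\prod_{\{\lambda,\lambda'\}}|e^{-\lambda T}-e^{-\lambda'T}|^{m_\lambda m_{\lambda'}},
\]
where the last product runs over pairs of distinct eigenvalues. The bound follows if each difference is at least a constant times the larger modulus of its two terms. For different real parts this holds for all large $T$. For equal real parts, $e^{(\lambda-\lambda')h}\ne1$ by Assumption \ref{as1}. It then suffices to take $T=(M+1)h$, where all the unimodular numbers $e^{(\lambda-\lambda')Mh}$ are close to 1. Such integers $M$ have bounded gaps, because rotations of a torus are uniformly recurrent.

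\emph{The case $d=2$.} Expand $D_2$ by Laplace's rule along the blocks of rows that belong to the distinct eigenvalues. A term allots $m_\lambda$ columns to each $\lambda$. It is a polynomial in $T$ times $\exp(-T\sum_l\lambda_lj_l)$, where $j_l$ is the node $j$ of the column allotted to row $l$. Order $\mathbf C$ lexicographically. Whenever a larger eigenvalue has a larger node, exchanging the two nodes strictly decreases $\sum_l\lambda_lj_l$. Hence the minimum $\sum_l\lambda_l\lceil l/2\rceil$ is attained exactly by the allotments that give each eigenvalue the same nodes as $j_l=\lceil l/2\rceil$ does. These allotments differ only at the \emph{split} nodes, where $\lambda_{2j-1}\ne\lambda_{2j}$. At such a node either eigenvalue may receive the derivative column, and the two choices have opposite signs.

We show that these terms do not cancel. In the block of $\lambda$, remove the exponentials and divide the row of $s^ke^{-\lambda s}$ by $T^k$. The value column at node $j$ becomes $(j^k)_k$. The derivative column becomes $T^{-1}(kj^{k-1})_k-\lambda(j^k)_k$. If the block has both columns, the second may be replaced by $T^{-1}(kj^{k-1})_k$. If it has only the derivative column, that column tends to $-\lambda(j^k)_k$ as $T\to\infty$. After division by a common power of $T$, the sum of the polynomial factors therefore tends to
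\[
\pm\prod_{j\text{ split}}(\lambda_{2j-1}-\lambda_{2j})\prod_\lambda V_\lambda .
\]
Each $V_\lambda$ is the determinant of a polynomial Hermite interpolation problem with distinct nodes of multiplicity one or two. So the limit is nonzero.

Thus $e^{\Lambda T}D_2(T)$ is an exponential polynomial whose exponents have nonpositive real parts, and whose part with purely imaginary exponents is not identically zero. The same is true of $\det(I+e^{-\bar AT})$, which is the product of $1+e^{-\lambda T}$ over the eigenvalues of $\bar A$. It is then also true of the product $\Pi(T)$ of these two functions. Take a nonzero term $c'T^ke^{\mathrm i\varpi T}$ of $\Pi$ with $\varpi$ real and $k$ maximal for this $\varpi$. In every translate of $\Pi$, the coefficient of $T^ke^{\mathrm i\varpi T}$ has modulus $|c'|$. All translates lie in one finite-dimensional space of analytic functions, on which the maximum over $[0,1]$ is a norm. Hence every interval of length one contains a point with $|\Pi(T)|\ge c$.

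Let $\mathbb T_2$ consist of these points with $T\ge1$. The determinant of $I+e^{-\bar AT}$ has modulus at most $2^m$, which gives the bound on $D_2$. Since $e^{\Lambda T}|D_2(T)|\le\poly(T)$, that determinant has modulus at least $1/\poly(T)$ on $\mathbb T_2$. Cramer's rule gives the last assertion.
\end{proof}

\begin{lem}\label{lemA2}
Let $T\in\mathbb T_d$ be large, and let all parameter components in \eqref{param} have modulus at most $a=e^{-\sqrt T}$. Then the Jacobian of \eqref{Psi} is surjective, and $\|(D\Psi_k)^\dagger\|\le\poly(T)a^{-1}e^{H_dT}$.
\end{lem}
\begin{proof}
Number the parameters in \eqref{Psi} by $j=1,\dots,r$. Then $D\Psi_k=aE\mathcal J$. For $d=1$ the columns of $\mathcal J$ are $\psi(jT)$. For $d=2$ they are $\psi(jT+\sigma_j)$ and $(\pm1+\beta_j)\psi'(jT+\sigma_j)$. The entries of $\mathcal J$ and their derivatives in the parameters obey \eqref{entry}. Hence $\det\mathcal J$ differs from $\pm D_d(T)$ by at most $a\,\poly(T)e^{-\Lambda T}$. By Lemma \ref{lemA1}, $|\det\mathcal J|\ge ce^{-\Lambda T}$ for large $T$.

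For a cofactor, the bound from \eqref{entry} is largest when the first row and the last column are deleted. By rearrangement, each cofactor has modulus at most
\[
\poly(T)\exp\Big(-T\sum_l\alpha_l\lceil(l-1)/d\rceil\Big).
\]
The difference $\lceil l/d\rceil-\lceil(l-1)/d\rceil$ equals 1 if $d$ divides $l-1$, and 0 otherwise. Cramer's rule thus gives $\|\mathcal J^{-1}\|\le\poly(T)e^{H_dT}$. Finally, $a^{-1}\mathcal J^{-1}E^\dagger$ is a right inverse of $D\Psi_k$, and the Moore--Penrose inverse has the least norm among right inverses.
\end{proof}

\section*{Appendix B. The lemmas in Section \ref{s5}}
\begin{lem}\label{lemB1}
If $y,y'\in\mathcal K_{\mathbf c}$ and $y-y'=\omega\xi$, then $|\omega|\le\poly(\Theta)e^{-G(\mathbf c)}$.
\end{lem}
\begin{proof}
Let $y=\mathcal M(v)$ and $y'=\mathcal M(v')$, where $v,v'\in\mathcal U_{\mathbf c}$ have instants $s_j$ and $s_j'$. Put $z_0=0$ and $z_\ell=\min\{s_p,s_p'\}$. Let $z_1\le\dots\le z_{\ell-1}$ list the numbers $\min\{s_j,z_\ell\}$ and $\min\{s'_j,z_\ell\}$ for $j<p$. Then $\lfloor z_l\rfloor=c_{\lceil l/2\rceil}$ for $1\le l\le\ell$. The difference $\Delta v=v-v'$ vanishes on $[0,z_1)$ and is constant on each $[z_l,z_{l+1})$, $l<\ell$.

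Write $\partial=d/ds$. The solutions of $\prod_{l=1}^\ell(\partial+\alpha_l)\phi=0$ form a real space of dimension $\ell$. Choose a nonzero solution $\phi$ that vanishes at $z_1,\dots,z_{\ell-1}$, counted with multiplicity. Put $\phi_\ell=\phi$ and $\phi_k=(\partial+\alpha_{k+1})\phi_{k+1}$. Then $\phi_0=0$ and $\phi_1=c_*e^{-\alpha_1s}$ for some $c_*$. Apply Rolle's theorem successively to the functions $e^{\alpha_{k+1}s}\phi_{k+1}$. It shows that $\phi_k$ has $k-1$ zeros in $[0,z_\ell]$, counted with multiplicity, the $j$-th of which is at least $z_j$. In particular, for $1\le k<\ell$ the function $\phi_{k+1}$ has a zero $\zeta\in[z_k,z_\ell]$, and
\begin{equation}\label{rolle}
\phi_{k+1}(s)=\int_\zeta^se^{-\alpha_{k+1}(s-\sigma)}\phi_k(\sigma)\,d\sigma .
\end{equation}

Define $E_1(s)=e^{-\alpha_1s}$ and $E_{k+1}(s)=E_k(z_k)e^{-\alpha_{k+1}(s-z_k)}$. Since $\alpha_{k+1}\le\alpha_k$, we have $e^{-\alpha_{k+1}(s-\sigma)}E_k(\sigma)\le E_{k+1}(s)$ whenever $\sigma\ge z_k$. For $s\ge z_k$, the variable $\sigma$ in \eqref{rolle} stays in $[z_k,\max\{s,z_\ell\}]$. Induction therefore gives
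\[
|\phi_k(s)|\le|c_*|\max\{s,z_\ell\}^{k-1}E_k(s),\qquad s\ge z_{k-1}.
\]
As $\phi$ is analytic and nonzero, $c_*\ne0$, and we normalize $c_*=1$. We have $\phi'=\phi_{\ell-1}-\alpha_\ell\phi$, and $E_{\ell-1}\le E_\ell$ on $[z_{\ell-1},\infty)$ when $\ell>1$. Hence
\begin{equation}\label{tail}
|\phi(s)|+|\phi'(s)|\le\poly(s)\,E_\ell(z_\ell)\,e^{-\alpha_\ell(s-z_\ell)},\qquad s\ge z_\ell .
\end{equation}
Keeping only the terms with odd $l$ shows that
\[
E_\ell(z_\ell)=\exp\Big(-\sum_{l=1}^\ell\alpha_l(z_l-z_{l-1})\Big)\le e^{H_2-G(\mathbf c)} .
\]

By controllability there is a vector $\pi$ with $\phi'(s)=\pi^Te^{-As}b$. Apply $\prod_{l=2}^\ell(\partial+\alpha_l)$ to this identity at $s=0$. The result is $\pi^T\xi=\phi_1'(0)=-\alpha_1$. Therefore
\[
\alpha_1|\omega|=\Big|\int_0^\infty\phi'(s)\Delta v(s)\,ds\Big|\le8\bar u\Big(|\phi(z_\ell)|+\int_{z_\ell}^\infty|\phi'(s)|\,ds\Big),
\]
because $\Delta v$ vanishes before $z_1$ and is constant between consecutive $z_l$, while $\phi$ vanishes at $z_1,\dots,z_{\ell-1}$. Now \eqref{tail} and $z_\ell\le\Theta+1$ give the claim.
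\end{proof}

\begin{lem}\label{lemB2}
Let $L\ge1$, and let $v$ have $M$ jumps in $[0,t]$. Let $Z$ be the number of integers $q\in[0,t)$ at which $v$ is not late. Then $H_2Z\le(M+p)(L+\sqrt L+\alpha_1)$.
\end{lem}
\begin{proof}
Let $a_1<a_2<\cdots$ be the jumps of $v$. If $v$ is not late at $q$, then $c_p<\Theta$, since $G(\mathbf c)\ge\alpha_\ell c_p$. So at least $p$ jumps follow, and no entry of the cell is truncated. Let $\gamma_k$ count those of the $Z$ integers $q$ for which the first jump in $[q,\infty)$ is $a_k$. Then $\gamma_k=0$ unless $1\le k\le M+1$, and $\sum_k\gamma_k=Z$. For $k\in\mathbf Z$ put
\[
\Gamma_k=\sum_{j=1}^p\alpha_{2j-1}\gamma_{k+j-1}.
\]
Suppose that $\gamma_k>0$, and let $\mathbf c$ be the cell at the smallest $q$ counted by $\gamma_k$. Then $c_1\ge\gamma_k-1$. For $j\ge2$, the difference $c_j-c_{j-1}$ is the number of integers in $(a_{k+j-2},a_{k+j-1}]$, which is at least $\gamma_{k+j-1}$. Hence
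\[
\Gamma_k\le G(\mathbf c)+\alpha_1\le L+\sqrt L+\alpha_1 .
\]
If $\gamma_k=0$, then $\Gamma_k\le\Gamma_{k+1}$, because the weights are nonincreasing. By downward induction, $\Gamma_k\le L+\sqrt L+\alpha_1$ for every $k$. The $M+p$ numbers $\Gamma_{2-p},\dots,\Gamma_{M+1}$ sum to $H_2Z$.
\end{proof}

\begin{lem}\label{lemB3}
The sets $y+\mathcal K_{\mathbf c}$, $y\in\mathbf R^\ell$, belong to one family of the kind in Lemma \ref{lem2}, and this family does not depend on $\delta$.
\end{lem}
\begin{proof}
Since $A$ has real eigenvalues, $s\mapsto e^{-As}$ is definable in $(\mathbf R,+,\cdot,<,\exp)$. Treat $y$ and the $c_j$ as real parameters, and write $\lfloor s_j\rfloor=c_j$ as $c_j\le s_j<c_j+1$. The contribution of $[0,s_p)$ to $\mathcal M(v)$ is an explicit definable function of the instants $s_j$ and of the $p-1$ values of $v$.

The possible contributions of $[s_p,\infty)$ form a convex set, which is compact by weak-$*$ compactness. It therefore consists of the vectors $y'$ such that
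\[
\pi^Ty'\le4\bar u\int_{s_p}^\infty|\pi^Te^{-As}b|\,ds\qquad\text{for all }\pi\in\mathbf R^\ell .
\]
By Rolle's theorem, $\pi^Te^{-As}b$ changes sign at most $\ell-1$ times. So the integral is the largest sum of absolute increments of $\pi^TA^{-1}e^{-As}b$ over partitions of $[s_p,\infty]$ into at most $\ell$ intervals, where the value at $\infty$ is zero. This is a definable function of $(\pi,s_p)$.
\end{proof}

\end{document}
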